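# CTL\* Synthesis via LTL Synthesis without Exponential Blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloem, Schewe and Khalimov reduced CTL\* synthesis to LTL synthesis by adding outputs that describe witness paths. In the worst case their LTL formula is exponentially long and has exponentially many new outputs. We remove both exponentials. Let Φ be a CTL\* formula in positive normal form, with $m$ existential path quantifiers, over a nonempty set $I$ of inputs. We construct an LTL formula of size $O(|\Phi|+m|I|)$ over the same inputs whose models, after hiding the new outputs, are exactly the models of Φ. Among translations with this property, the bound is worst-case optimal up to a constant factor, both for the size and for the number of new outputs. If only realisability has to be preserved, size $O(|\Phi|+|I|)$ suffices. Consequently, unrealisability of CTL\* can be checked in doubly exponential time by dualising the LTL specification. The reduction does not preserve the minimal system size.

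## 1 Introduction

Reactive synthesis, a problem posed by Church [2], asks for a system that meets a temporal specification whatever inputs it receives. It is 2EXPTIME-complete both for LTL [11, 12] and for the more expressive branching logic CTL\* [3, 7].

An LTL formula constrains each computation separately. A CTL\* formula can also demand that certain computations exist: $\mathsf{AG\,EF}\,\mathit{reset}$ says that a reset always remains possible. Dedicated CTL\* synthesisers exist [6], but most tools take LTL. It is therefore natural to ask what it costs to rewrite a CTL\* specification for them.

The closest earlier work is by Bloem, Schewe and Khalimov [1]; see also [5, Chapter 4]. They give each witness path of an existential subformula one of $k$ identifiers, and let the system output a direction for every identifier in every step. Their main theorem says that the resulting LTL formula is realisable iff the CTL\* formula is. The number $k$ counts automata states and can be exponential, and so can the formula. Its conjunctive shape keeps synthesis within 2EXPTIME. Negation destroys this shape, so their analysis gives only a triply exponential bound for checking unrealisability through the dual specification.

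Since both problems are 2EXPTIME-complete, there is also a polynomial reduction through Turing machines, but it does not preserve models. Path quantifiers can be translated into quantifiers over propositions [8], but the target logic there keeps its branching operators. We know of no earlier polynomial reduction to LTL that preserves models.

This paper gives one and shows that it is optimal. Let Φ be in positive normal form with $m$ occurrences of $\mathsf E$, and let $I\neq\emptyset$.

- There is an LTL formula of size $O(|\Phi|+m|I|)$, over the same inputs, whose models project exactly onto the models of Φ (Theorem 1).
- There is an LTL formula of size $O(|\Phi|+|I|)$, over a single input, that is realisable iff Φ is (Theorem 2).
- For $m\ge1$, every translation of the first kind needs $\Omega(|\Phi|+m|I|)$ new outputs in the worst case. This holds even if arbitrary sets of traces are allowed in place of LTL formulas (Theorem 3).

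The idea of the reduction is as follows. Exponentially many witnesses may pass through one node of the computation tree, so the node cannot list their directions. We cut the tree into *bundles*, each a union of at most exponentially many infinite *tracks*, so that every witness changes its bundle at most once. A witness then has a short description: follow track $i$ to the first node named $c$, take direction $e$, and follow track $j$ forever. The tracks through a node form an interval, as in interval routing [13], so they too have a short description.

It remains to state in LTL that every described path exists. This requires comparing numbers that occur at different times. We write the comparisons as safety properties with universally quantified parameters, and let the environment spell out the parameters in the tail of its input.

From [1] we keep the propositions for state subformulas, the treatment of universal quantifiers, and the idea of giving overlapping witnesses different identifiers.

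Section 2 fixes the notation. Section 3 presents the reduction, its complexity, and the lower bounds. Section 4 treats unrealisability, and Section 5 concludes.

## 2 Definitions

We write $[k]$ for $\{1,\dots,k\}$. Fix disjoint finite sets $I\ne\emptyset$ of inputs and $O$ of outputs. The elements of $D=2^I$ are *directions*.

### 2.1 Trees and Systems

A *computation tree* is a map $T:D^*\to2^O$. The words in $D^*$ are its *nodes*, the empty word $\epsilon$ is the *root*, and the *depth* of a node is its length. We write $u\preceq v$ if $u$ is a prefix of $v$. In that case $[u,v]$ is the set of nodes from $u$ to $v$, and $[u,v)$ is the same set without $v$.

A *path from $v$* is an infinite sequence $v_0v_1\dots$ with $v_0=v$ and $v_{n+1}=v_n\cdot e_n$, where $e_n\in D$. Its *trace* is $(T(v_0)\cup e_0)(T(v_1)\cup e_1)\dots$. Thus the inputs at a position give the direction in which the path leaves the current node.

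A *Moore system* has a finite set $S$ of states, an initial state, a transition function $S\times D\to S$, and an output function $S\to2^O$. Its computation tree labels $v$ with the output of the state reached by reading $v$.

### 2.2 CTL\* and LTL

As in [1], CTL\* formulas are in positive normal form. For $o\in O$ and $r\in I$, state and path formulas are given by

$$\Phi::=\mathsf{true}\mid\mathsf{false}\mid o\mid\neg o\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathsf A\varphi\mid\mathsf E\varphi,$$

$$\varphi::=\Phi\mid r\mid\neg r\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi.$$

The semantics is the usual one, with literals read from the trace. A tree satisfies a state formula if its root does.

LTL formulas have no path quantifiers and may use negation freely. We use the derived operators $\mathsf F$, $\mathsf G$, and weak until $\mathsf W$. A tree satisfies an LTL formula if all paths from the root do. In particular, $T\models\mathsf G\psi$ iff every path from every node satisfies ψ. The *size* of a formula is the number of nodes of its syntax tree; subformulas are not shared.

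An LTL formula is a *safety formula* if every word violating it has a finite prefix all of whose infinite continuations violate it. Every formula built from literals and constants with $\wedge,\vee,\mathsf X,\mathsf G,\mathsf W,\mathsf R$ is a safety formula [14].

### 2.3 Synthesis and Encodings

A formula is *realisable* if some computation tree satisfies it. Such a tree is a *model*.

Let $O'$ be a set of new outputs. An *extension* of $T$ is a tree $T':D^*\to2^{O\cup O'}$ with $T'(v)\cap O=T(v)$ for all $v$. An LTL formula Ψ over $I\cup O\cup O'$ *encodes* Φ if, for every tree $T$,

$$T\models\Phi\iff\text{some extension of }T\text{ satisfies }\Psi .$$

We use the following standard results. An LTL formula of size $n$ has a nondeterministic Büchi automaton with $2^{O(n)}$ states [16]. By duality, it also has a universal co-Büchi automaton (UCW) with $2^{O(n)}$ states. It has a deterministic parity automaton with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities [10]. Parity games are positionally determined [4]. LTL synthesis can be solved in time $2^{2^{O(n)}}$, including the construction of a finite-state strategy for the winning player [10, 11].

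## 3 Converting CTL\* to Small LTL Formulas

We first develop the encoding in five steps and prove it correct. We then discuss its complexity and its optimality.

### LTL Encoding

The main task is to encode a single requirement

$$\mathsf{AG}(p\to\mathsf E\varphi),\tag{$*$}$$

where $p\in O$ and φ is an LTL formula over $I\cup O$. Put $k=2^{|\varphi|}$ and $\ell=|\varphi|+1$, so that $0,\dots,k$ can be written with $\ell$ bits. A *$p$-node* is a node labelled with $p$.

Steps A to C start from a tree $T$ satisfying $(*)$ and construct an extension. Steps D and E construct the formula, which does not depend on $T$.

**Step A (choosing witnesses).** Visit all nodes in order of nondecreasing depth, and select paths called *witnesses*. At node $s$:

- If $s$ is a $p$-node and no witness selected so far has a suffix from $s$ that satisfies φ, select a path from $s$ that satisfies φ.
- If $s$ is not a $p$-node and lies on no witness selected so far, select any path from $s$.

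In the end every node lies on a witness, and at most one witness starts at each node. Every $p$-node $s$ lies on a witness whose suffix from $s$ satisfies φ. Fix one and call it $w_s$.

We write $\mathrm{st}(w)$ for the first node of $w$. A witness is *older* than another if it was selected earlier.

**Lemma 1.**

(a) If $w$ is older than $w'$ and both contain $v$, then $w$ contains $[\mathrm{st}(w'),v]$.

(b) Every node lies on at most $k$ witnesses, and two different witnesses share only finitely many nodes.

*Proof.* (a) Both witnesses start at prefixes of $v$, and the older one does not start deeper.

(b) Call the set of subformulas of φ that a path satisfies its *type*. By the expansion laws of the temporal operators, the type of a path is determined by the first letter of its trace and the type of its next suffix.

Let $w,w',v$ be as in (a), and let $s=\mathrm{st}(w')$. The witness $w'$ was selected although $w$ already contained $s$. So $s$ is a $p$-node, $w'$ satisfies φ, and the suffix of $w$ from $s$ does not. The two traces agree at the nodes of $[s,v)$. If the suffixes from $v$ had the same type, then so would the suffixes from $s$, a contradiction.

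Hence the witnesses through $v$ have suffixes from $v$ of pairwise different types, and there are at most $k$ types. In particular these suffixes are different paths, so any two of them eventually separate. ∎

As in [1], we give each witness an identifier in $[k]$. We choose it different from the identifiers of the at most $k-1$ older witnesses through its first node. By Lemma 1(a), different witnesses that share a node have different identifiers.

We use identifiers only to name nodes. Let $f$ be a partial map that sends a witness to one of its nodes. Define $\nu_f(v)$ as the identifier of the oldest $w$ with $f(w)=v$, and as $0$ if there is no such $w$.

**Lemma 2.** If $[\mathrm{st}(w),f(w)]$ and $[\mathrm{st}(w'),f(w')]$ intersect and $\nu_f(f(w))=\nu_f(f(w'))$, then $f(w)=f(w')$.

*Proof.* Take the oldest witness mapped to $f(w)$ and the oldest witness mapped to $f(w')$. By Lemma 1(a), they contain the first and the second segment, respectively. So they share a node. They have the same identifier and are therefore equal. ∎

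**Step B (bundles and tracks).** Define a map $H$ on nodes by induction on depth. Put $H(\epsilon)=\epsilon$. For a child $u$ of $v$, put $H(u)=H(v)$ if some witness contains both $H(v)$ and $u$, and put $H(u)=u$ otherwise.

A node $h$ with $H(h)=h$ is a *head*, and $H^{-1}(h)$ is its *bundle*. The bundles partition the tree. A node that is not a head belongs to the bundle of its parent.

The *tracks* of the bundle of $h$ are the suffixes from $h$ of the witnesses through $h$. By Lemma 1 there are at most $k$ of them, and different witnesses give different tracks. Fix an order on $D$, and number the tracks $1,2,\dots$ in the lexicographic order of their sequences of directions.

**Lemma 3.**

(a) Each bundle is the union of its tracks.

(b) The numbers of the tracks through a node $v$ form a nonempty interval $[\mathit{lo}(v),\mathit{hi}(v)]$. This interval is partitioned by the intervals of those children of $v$ that are not heads.

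(c) A path with no head after its first node is a suffix of a track. If this track has number $j$, then $\mathit{lo}=\mathit{hi}=j$ at all but finitely many nodes of the path.

(d) Every witness $w$ contains exactly one head, denoted $h(w)$.

*Proof.* (a) If a witness contains the head $h$, then by induction all its later nodes $u$ have $H(u)=h$. Conversely, a node $u\neq h$ of the bundle lies on a witness through $h$ by definition, and $h$ itself lies on some witness.

(b) The sequences with a given prefix are consecutive in the lexicographic order. By (a), every track through $v$ continues to a child in the same bundle.

(c) The path stays in one bundle. One of the finitely many tracks therefore contains infinitely many of its nodes, and hence all of them. Every other track eventually separates from this one.

(d) By the proof of (a), a witness contains at most one head. Suppose it contains none. By (c) it shares infinitely many nodes with a witness that does contain a head. This contradicts Lemma 1(b). ∎

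Thus each witness $w$ gives exactly one track, in the bundle of $h(w)$. The nodes of $w$ before $h(w)$, if there are any, lie in one other bundle.

*Example 1.* Let $I=\{r\}$, and write the directions $\emptyset$ and $\{r\}$ as $0<1$. Let $\varphi=\neg r\wedge\mathsf X(\neg r\wedge\mathsf{XG}\,r)$, and let the $p$-nodes be the nodes $0^n$. The witness that starts at $0^n$ takes the directions $001^\omega$.

The bundle of the root has one track. The node $000$ is a head, and its tracks $1,2,3$ come from the witnesses that start at $000$, $00$ and $0$. The witness that starts at $0$ follows track 1 of the root bundle to $00$, takes direction $0$, and then follows track 3 forever.

**Step C (the new outputs).** A *number* output is a vector of $\ell$ Boolean outputs, and a *direction* output is a vector of $|I|$ Boolean outputs. We add the following.

| Purpose | Bits | Numbers | Directions |
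|---|---|---|---|
| bundles | $\mathit{head}$ | $\mathit{lo},\mathit{mid},\mathit{hi}$ | $\mathit{dir}$ |
| node names | | $\mathit{fork},\mathit{exit}$ | |
| announcement | | $\mathit{aName},\mathit{aLo},\mathit{aHi}$ | $\mathit{aDir}$ |
| route | | $\mathit{rFrom},\mathit{rName},\mathit{rTo}$ | $\mathit{rDir}$ |
| deadlines | $\mathit{tick}$ | | |

We now give their values on $T$. Values that are not mentioned are arbitrary.

*Bundles.* The bit $\mathit{head}$ marks the heads, and $\mathit{lo},\mathit{hi}$ are as in Lemma 3. Let $\mathit{dir}(v)$ be the direction in which track $\mathit{lo}(v)$ leaves $v$, and put $\mathit{mid}(v)=\mathit{hi}(v\cdot\mathit{dir}(v))$. The child $v\cdot\mathit{dir}(v)$ then has the interval $[\mathit{lo}(v),\mathit{mid}(v)]$.

*Names.* If the track of $w$ has number $j\ge2$, let $f(w)$ be the last node that it shares with track $j-1$. If $w$ does not start at $h(w)$, let $g(w)$ be the parent of $h(w)$. Put $\mathit{fork}=\nu_f$ and $\mathit{exit}=\nu_g$.

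*Announcements.* A node may have too many children in its bundle to describe them all. We therefore announce the children other than $v\cdot\mathit{dir}(v)$ in advance. Suppose $f(w)$ is defined and $u=f(w)\cdot e$ is the next node of $w$. At $\mathrm{st}(w)$ put

$$(\mathit{aName},\mathit{aLo},\mathit{aHi},\mathit{aDir})=(\mathit{fork}(f(w)),\mathit{lo}(u),\mathit{hi}(u),e).$$

At all other nodes put $\mathit{aLo}=1$ and $\mathit{aHi}=0$.

*Routes.* For a $p$-node $s$, let $\mathit{rTo}(s)$ be the number of the track of $w_s$. If $h(w_s)\preceq s$, put $\mathit{rName}(s)=0$. Otherwise $v=g(w_s)$ is defined and $s\preceq v$. Put $\mathit{rFrom}(s)=\mathit{lo}(v)$ and $\mathit{rName}(s)=\mathit{exit}(v)\ne0$, and let $\mathit{rDir}(s)$ be the direction from $v$ to $h(w_s)$.

*Deadlines.* Choose depths $d_1<d_2<\cdots$ such that every witness starting at depth at most $d_n$ has its head at depth at most $d_{n+1}$. This is possible because only finitely many witnesses start at depth at most $d_n$. The bit $\mathit{tick}$ marks the nodes at these depths. Ticks play the role of the breakpoints of Miyano and Hayashi [9].

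Names are reused, so an old announcement may concern a node on another branch. The next lemma shows that the most recent matching announcement is the right one.

**Lemma 4.** Let $\mathit{mid}(v)<j\le\mathit{hi}(v)$. Then some node $a\preceq v$ satisfies $\mathit{aName}(a)=\mathit{fork}(v)$ and $\mathit{aLo}(a)\le j\le\mathit{aHi}(a)$. For the deepest such $a$, track $j$ leaves $v$ in direction $\mathit{aDir}(a)$.

*Proof.* Let $u$ be the child of $v$ on track $j$, and let $w$ be the witness of track $\mathit{lo}(u)$. Since $\mathit{lo}(u)>\mathit{mid}(v)\ge\mathit{lo}(v)$, track $\mathit{lo}(u)-1$ contains $v$ but not $u$. Hence $f(w)=v$, and $\mathrm{st}(w)$ is a node as required.

The deepest such node $a$ thus lies in $[\mathrm{st}(w),f(w)]$. Its announced interval is nonempty, so $a=\mathrm{st}(w')$ for a witness $w'$ with $\mathit{fork}(f(w'))=\mathit{fork}(v)$. Lemma 2 gives $f(w')=v$. The announcement at $a$ therefore describes a child of $v$ that is not a head and whose interval contains $j$. By Lemma 3(b), this child is $u$. ∎

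**Lemma 5.** Let $s$ be a $p$-node with $\mathit{rName}(s)=c\ne0$ and $\mathit{rFrom}(s)=i$, and let $v=g(w_s)$. Then $[s,v]$ lies on track $i$ of the bundle of $s$. Its only node with $\mathit{exit}=c$ is $v$, and it contains at most one tick.

*Proof.* The only head on $w_s$ is a child of $v$. So $[s,v]$ contains no head and lies in one bundle. Track $i=\mathit{lo}(v)$ of this bundle contains $v$, and hence all of $[s,v]$.

Let $u\in[s,v]$ have $\mathit{exit}(u)=c$. As $c\neq0$, we have $u=g(w')$ for some $w'$. The node $u$ lies in both $[\mathrm{st}(w'),g(w')]$ and $[\mathrm{st}(w_s),g(w_s)]$. Lemma 2, applied to $g$, gives $u=v$.

If $[s,v]$ contained two ticks, then for some $n$ the witness $w_s$ would start at depth at most $d_n$ and have its head deeper than $d_{n+1}$. This contradicts the choice of the depths. ∎

**Step D (parameters in safety formulas).** We want to state conditions for all values of some numbers without writing an exponential conjunction. For safety conditions, the environment can supply the values afterwards. This is related to letting the opponent select what is checked, a familiar device in hardness proofs such as [15].

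For outputs $z_1,\dots,z_N$, with $z_{N+1}$ standing for $z_1$, let

$$\mathit{Clock}(z)=z_1\wedge\bigwedge_{b=2}^N\neg z_b\wedge\mathsf G\bigwedge_{b=1}^N(z_b\leftrightarrow\mathsf Xz_{b+1}).$$

A tree satisfies this formula iff each $z_b$ holds exactly at the depths congruent to $b-1$ modulo $N$.

Fix an input $r\in I$. Given an LTL formula $S(x)$ with Boolean parameters $x=(x_1,\dots,x_N)$, let $\widetilde S$ be the result of replacing each $x_b$ by $\mathsf{GF}(z_b\wedge r)$.

**Lemma 6.** Suppose that $S(\xi)$ is a safety formula for every $\xi\in\{0,1\}^N$. A tree that satisfies $\mathit{Clock}(z)$ satisfies $\widetilde S$ iff it satisfies $S(\xi)$ for every ξ.

*Proof.* Each formula $\mathsf{GF}(z_b\wedge r)$ has the same truth value at all positions of a path π. Let $\xi_\pi$ be the vector of these values. Then $\pi\models\widetilde S$ iff $\pi\models S(\xi_\pi)$. This proves the direction from right to left.

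Conversely, suppose a path from the root violates $S(\xi)$. Take a finite prefix of its trace all of whose continuations violate $S(\xi)$. Continue this prefix in the tree, giving $r$ the value $\xi_b$ whenever $z_b$ holds. The resulting path π violates $S(\xi)$ and has $\xi_\pi=\xi$. So it violates $\widetilde S$. ∎

**Step E (the formula).** Write $\mathit{in}$ for the vector of inputs. The parameters are three numbers $i,c,j$ and a direction $e$, so $N=3\ell+|I|$. We add $N$ clock outputs $z$ and use the following abbreviations.

$$\begin{aligned}
\mathit{In}(y)&:=\mathit{lo}\le y\le\mathit{hi}\\
\mathit{Go}(y)&:=\mathsf X(\neg\mathit{head}\wedge\mathit{In}(y))\\
\mathit{Ann}&:=\mathit{aName}=c\ \wedge\ \mathit{aLo}\le j\le\mathit{aHi}\\
\mathit{Need}&:=\mathit{fork}=c\ \wedge\ \mathit{mid}<j\le\mathit{hi}\\
\mathit{Obey}&:=(\mathit{Need}\wedge\mathit{in}=e)\to\mathit{Go}(j)\\
\mathit{Req}&:=p\ \wedge\ c\ne0\ \wedge\ (\mathit{rFrom},\mathit{rName},\mathit{rDir},\mathit{rTo})=(i,c,e,j)\\
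\mathit{Run}&:=\mathit{exit}\ne c\ \wedge\ \mathit{Go}(i)\\
\mathit{Good}&:=\mathit{lo}=i\ \wedge\ \big(\mathit{in}=e\to\mathsf X(\mathit{head}\wedge\mathit{In}(j))\big)
\end{aligned}$$

The first three conditions say that tracks never end.

$$\mathsf G\big[(\mathit{lo}\le j\le\mathit{mid}\wedge\mathit{in}=\mathit{dir})\to\mathit{Go}(j)\big]\tag{1}$$

$$(\neg\mathit{Need})\ \mathsf W\ \mathit{Ann}\tag{2}$$

$$\mathsf G\big[(\mathit{Ann}\wedge\mathit{aDir}=e)\to\big(\mathit{Obey}\wedge\mathsf X(\mathit{Obey}\ \mathsf W\ \mathit{Ann})\big)\big]\tag{3}$$

The next two say that a route finds its exit as described, and finds it before a second tick.

$$\mathsf G\big[\mathit{Req}\to\big(\mathit{In}(i)\wedge\neg(\mathit{Run}\ \mathsf U\ (\mathit{exit}=c\wedge\neg\mathit{Good}))\big)\big]\tag{4}$$

$$\mathsf G\big[\mathit{Req}\to\neg\big(\mathit{Run}\ \mathsf U\ (\mathit{tick}\wedge\mathit{Run}\wedge\mathsf X(\mathit{Run}\ \mathsf U\ \mathit{tick}))\big)\big]\tag{5}$$

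Let $S(i,c,e,j)$ be the conjunction of (1)–(5). After pushing negations inwards, its only temporal operators are $\mathsf X,\mathsf G,\mathsf W,\mathsf R$. Hence Lemma 6 applies to it.

The remaining conditions have no parameters. They read the values they need from the path itself. The formula

$$\mathit{Last}:=\mathsf X(\mathit{head}\wedge\mathsf{XG}\neg\mathit{head})$$

holds at no more than one position of a path, namely just before its last head. For a vector $y$ of inputs or outputs, let $y^{\rm last}$ be the vector of formulas $\mathsf F(\mathit{Last}\wedge y_b)$. At and before the position of $\mathit{Last}$, it evaluates to the value of $y$ at that position. Let $\mathit{lo}^\infty$ be the vector of formulas $\mathsf{FG}\,\mathit{lo}_b$. If $\mathit{lo}$ is eventually constant, $\mathit{lo}^\infty$ evaluates to that constant. Put

$$\begin{aligned}
\mathit{Stay}:={}&\mathit{rName}=0\ \wedge\ \mathsf{XG}\neg\mathit{head},\\
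\mathit{Leave}:={}&\mathit{rName}\ne0\ \wedge\ (\mathit{rFrom},\mathit{rName},\mathit{rDir})=(\mathit{lo}^{\rm last},\mathit{exit}^{\rm last},\mathit{in}^{\rm last})\\
&\wedge\ \big((\mathit{exit}\ne\mathit{exit}^{\rm last}\wedge\mathsf X\neg\mathit{head})\ \mathsf U\ \mathit{Last}\big).
\end{aligned}$$

The conditions are

$$\mathsf{GF}\,\mathit{tick}\ \wedge\ \big(\mathsf{FG}\neg\mathit{head}\to\mathsf{FG}(\mathit{lo}=\mathit{hi})\big)\tag{6}$$

$$\mathsf G\big[(p\wedge\mathit{rName}=0)\to\mathit{In}(\mathit{rTo})\big]\tag{7}$$

$$\mathsf G\big[\big(p\wedge\mathit{rTo}=\mathit{lo}^\infty\wedge(\mathit{Stay}\vee\mathit{Leave})\big)\to\varphi\big]\tag{8}$$

and the whole formula is

$$\boxed{\ \Theta(p,\varphi):=\mathit{Clock}(z)\wedge\widetilde S\wedge(6)\wedge(7)\wedge(8)\ }$$

Equality of bit vectors has a formula of linear size. So does order: with the most significant bit first, $x\le y$ is

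$$(\neg x_1\wedge y_1)\vee\big((\neg x_1\vee y_1)\wedge x_2x_3\cdots\le y_2y_3\cdots\big).$$

The formula Θ contains the clock, one copy of φ, and a constant number of comparisons. The compared vectors have width $\ell$ or $|I|$, and their entries are formulas of constant size. Therefore $|\Theta(p,\varphi)|=O(|\varphi|+|I|)$. It has $14\ell+4|I|+2$ new outputs.

**Lemma 7 (soundness).** Every tree that satisfies $\Theta(p,\varphi)$ satisfies $(*)$.

*Proof.* We do not assume that the new outputs were obtained as in Step C. By Lemma 6, conditions (1)–(5) hold for all values of the parameters. Call a path a *$j$-path* if $\mathit{Go}(j)$ holds at all its positions.

We first show that a $j$-path starts at every node $v$ that satisfies $\mathit{In}(j)$. It suffices to find a child of $v$ that satisfies $\neg\mathit{head}\wedge\mathit{In}(j)$, and to iterate.

If $j\le\mathit{mid}(v)$, then $v\cdot\mathit{dir}(v)$ is such a child by (1). Otherwise $\mathit{Need}$ holds at $v$ for $c=\mathit{fork}(v)$. By (2), $\mathit{Ann}$ holds at some $a\preceq v$. Take the deepest such $a$ and let $e=\mathit{aDir}(a)$; note that $\mathit{Ann}$ and $\mathit{Need}$ do not depend on $e$. Apply (3) at $a$ to a path through $v\cdot e$. Since $\mathit{Ann}$ fails at all nodes of $[a,v]$ other than $a$, the formula $\mathit{Obey}$ holds at $v$. So $v\cdot e$ is the required child.

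Now let $s$ be a $p$-node, and let $(i,c,e,j)$ be the value of $(\mathit{rFrom},\mathit{rName},\mathit{rDir},\mathit{rTo})$ at $s$.

*Case $c=0$.* By (7), a $j$-path starts at $s$. It satisfies $\mathit{Stay}$. By (6), eventually $\mathit{lo}=\mathit{hi}=j$ along it, so $\mathit{lo}^\infty=j$. By (8), it satisfies φ.

*Case $c\ne0$.* Now $\mathit{Req}$ holds at $s$. By (4), $\mathit{In}(i)$ holds there, so an $i$-path starts at $s$. If this path had no node with $\mathit{exit}=c$, then $\mathit{Run}$ would hold all along it. It has infinitely many ticks by (6), and this would contradict (5).

Let $v$ be its first node with $\mathit{exit}=c$. Apply (4) to a path from $s$ through $v\cdot e$. On this path $\mathit{Run}$ holds throughout $[s,v)$, so $\mathit{Good}$ holds at $v$. Thus $\mathit{lo}(v)=i$, and $v\cdot e$ satisfies $\mathit{head}\wedge\mathit{In}(j)$.

Let π go from $s$ to $v\cdot e$ and continue with a $j$-path. On π, the formula $\mathit{Last}$ holds at $v$, where $(\mathit{lo},\mathit{exit},\mathit{in})=(i,c,e)$. Throughout $[s,v)$ we have $\mathit{exit}\ne c\wedge\mathsf X\neg\mathit{head}$. Hence π satisfies $\mathit{Leave}$. As before, (6) gives $\mathit{lo}^\infty=j$, and (8) gives $\pi\models\varphi$. ∎

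**Lemma 8 (completeness).** Every tree that satisfies $(*)$ has an extension that satisfies $\Theta(p,\varphi)$.

*Proof.* Take the extension of Step C and add the clock. By Lemma 6, it suffices to check (1)–(5) for fixed $i,c,e,j$, and to check (6)–(8).

*Conditions (1)–(3).* Condition (1) holds by the definition of $\mathit{dir}$ and $\mathit{mid}$. Condition (2) is the first claim of Lemma 4. A violation of (3) consists of nodes $a\preceq v$ such that $a$ is the deepest prefix of $v$ satisfying $\mathit{Ann}$, $\mathit{aDir}(a)=e$, $\mathit{Need}$ holds at $v$, and $v\cdot e$ violates $\neg\mathit{head}\wedge\mathit{In}(j)$. The second claim of Lemma 4 excludes this.

*Conditions (4) and (5).* Let $\mathit{Req}$ hold at $s$, and let $v=g(w_s)$. By Lemma 5, $s$ satisfies $\mathit{In}(i)$.

Suppose $\mathit{Run}$ holds on some path at a node $u\in[s,v]$. Then $u\neq v$, because $\mathit{exit}(v)=c$. By Lemma 3(b), the next node of the path is the next node of track $i$, and so it lies in $[s,v]$. By induction, if $\mathit{Run}$ holds throughout $[s,u)$ on a path through $u$, then $u\in[s,v]$.

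The only node of $[s,v]$ with $\mathit{exit}=c$ is $v$. There $\mathit{Good}$ holds, since $\mathit{lo}(v)=i$ and $v\cdot e=h(w_s)$ is a head whose bundle has a track $j$. This gives (4). The segment contains at most one tick, which gives (5).

*Conditions (6) and (7).* Every path has infinitely many ticks, and the second part of (6) follows from Lemma 3(c). If a $p$-node $s$ has $\mathit{rName}(s)=0$, then it lies on the track of $w_s$. This gives (7).

*Condition (8).* Let a path π from $s$ satisfy the premise. We show that π is the suffix of $w_s$ from $s$, which satisfies φ.

If π satisfies $\mathit{Stay}$, then $s$ lies in the bundle of $h(w_s)$. By Lemma 3(c), π follows the track of this bundle with number $\mathit{lo}^\infty=\mathit{rTo}(s)$. This is the track of $w_s$.

If π satisfies $\mathit{Leave}$, let $v'$ be its node at which $\mathit{Last}$ holds. No node of $[s,v']$ after $s$ is a head, so $v'$ lies in the bundle of $s$. Since $\mathit{lo}(v')=\mathit{rFrom}(s)$, the segment $[s,v']$ lies on track $\mathit{rFrom}(s)$. By $\mathit{Leave}$, the node $v'$ is the first one from $s$ onwards on this track with $\mathit{exit}=\mathit{rName}(s)$. Lemma 5 gives $v'=g(w_s)$.

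The path π next takes direction $\mathit{rDir}(s)$ to $h(w_s)$ and meets no further head. By Lemma 3(c) it then follows track $\mathit{rTo}(s)$, which is the track of $w_s$. ∎

We now treat an arbitrary state formula Φ, following [1]. Introduce an output $p_{Q\varphi}$ for each occurrence of a subformula $Q\varphi$ with $Q\in\{\mathsf A,\mathsf E\}$. For a subformula χ, obtain $\chi'$ by replacing its maximal quantified subformulas with their outputs. Define

$$\Psi:=\Phi'\ \wedge\ \bigwedge_{\mathsf A\varphi}\mathsf G(p_{\mathsf A\varphi}\to\varphi')\ \wedge\ \bigwedge_{\mathsf E\varphi}\Theta(p_{\mathsf E\varphi},\varphi'),$$

where each copy of Θ has its own new outputs. This gives the main result.

**Theorem 1.** *Let Φ be a CTL\* state formula in positive normal form, over inputs $I\ne\emptyset$, with $m$ occurrences of $\mathsf E$. The LTL formula Ψ has the same inputs, is computable in polynomial time, and encodes Φ. Its size and its number of new outputs are $O(|\Phi|+m|I|)$. In particular, Φ is realisable iff Ψ is realisable.*

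*Proof.* The sizes of $\Phi'$ and of all the $\varphi'$ add up to $O(|\Phi|)$. Together with the bounds for Θ, this gives the bounds for Ψ. The formula can be written down directly from Φ.

Suppose $T\models\Phi$. Let $p_{Q\varphi}$ hold exactly at the nodes that satisfy $Q\varphi$. Then each $\chi'$ has the same truth values as χ. So the first two parts of Ψ hold, and so does every formula $\mathsf{AG}(p_{\mathsf E\varphi}\to\mathsf E\varphi')$. Lemma 8 supplies the remaining outputs, separately for each $\mathsf E\varphi$.

Conversely, suppose an extension of $T$ satisfies Ψ. By Lemma 7 and the universal conjuncts, every node labelled with $p_{Q\varphi}$ satisfies $Q\varphi'$. All operators of a formula in positive normal form are monotone. Induction on χ therefore shows that χ holds wherever $\chi'$ does. Since $\Phi'$ holds at the root, $T\models\Phi$. ∎

### Complexity

The term $m|I|$ pays for writing down directions. It disappears if the system may read its inputs one at a time.

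**Theorem 2.** *From a CTL\* state formula Φ in positive normal form, over inputs $I\ne\emptyset$, one can compute in polynomial time an LTL formula of size $O(|\Phi|+|I|)$, with one input, that is realisable iff Φ is. Every Moore system for it yields a Moore system for Φ with no more states.*

*Proof.* Let $I=\{r_1,\dots,r_q\}$. Take a single input $r$ and new clock outputs $y_1,\dots,y_q$. Read each direction in $2^I$ as a block of $q$ values of $r$. A node $v$ then corresponds to a node $\hat v$ of depth $q|v|$, and the paths from $v$ correspond bijectively to the paths from $\hat v$.

Define a translation $\chi\mapsto\hat\chi$ that keeps constants and output literals, commutes with $\wedge,\vee,\mathsf A,\mathsf E$, and satisfies

$$\begin{aligned}
\widehat{r_b}&=\neg y_b\ \mathsf U\ (y_b\wedge r),&
\widehat{\neg r_b}&=\neg y_b\ \mathsf U\ (y_b\wedge\neg r),\\
\widehat{\varphi\,\mathsf U\,\psi}&=(\neg y_1\vee\hat\varphi)\ \mathsf U\ (y_1\wedge\hat\psi),&
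\widehat{\varphi\,\mathsf R\,\psi}&=(y_1\wedge\hat\varphi)\ \mathsf R\ (\neg y_1\vee\hat\psi),\\
\widehat{\mathsf X\varphi}&=\mathsf X\big(\neg y_1\ \mathsf U\ (y_1\wedge\hat\varphi)\big).
\end{aligned}$$

For a tree $\hat T$ that satisfies $\mathit{Clock}(y)$, put $T(v)=\hat T(\hat v)\cap O$. Every tree $T$ arises in this way. In $\hat T$, the output $y_1$ marks exactly the nodes $\hat v$, and $y_b$ marks the position of $r_b$ within a block. By induction, χ holds at a node or path of $T$ iff $\hat\chi$ holds at the corresponding node or path of $\hat T$.

Hence Φ is realisable iff $\hat\Phi\wedge\mathsf A\,\mathit{Clock}(y)$ is. In positive normal form, this formula has size $O(|\Phi|+q)$, one input, and at most $|\Phi|$ existential quantifiers. Apply Theorem 1 to it.

Given a system for the resulting formula, hide the new outputs and perform $q$ transitions in each step. This gives a system for Φ on the same states. ∎

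Thus any LTL synthesis procedure that runs in time $2^{2^{O(n)}}$ solves CTL\* synthesis in time $2^{2^{O(|\Phi|+|I|)}}$. Membership in 2EXPTIME was known [7]. The gain over [1] is that the procedure need not exploit the shape of the formula.

### Optimality

We next show that the bound of Theorem 1 cannot be improved. The argument does not depend on LTL. A set $L$ of traces over $I\cup O\cup O'$ *encodes* Φ if the models of Φ are exactly the trees that have an extension all of whose traces from the root are in $L$. Call such extensions *accepted*.

We use a fooling-set argument. Suppose two accepted trees agree at all proper prefixes of a node $u$. In the first tree, replace the subtree at $u$ by the subtree at $u$ of the second. Every trace of the result is a trace of one of the two trees, so the result is accepted. We call this *splicing at $u$*.

**Theorem 3.** *Let $n\ge m\ge1$ and $I\ne\emptyset$. There is a CTL\* formula in positive normal form, of size $O(n)$ and with at most $m$ occurrences of $\mathsf E$, such that every set of traces encoding it over the inputs $I$ uses at least $(n+m|I|)/5$ new outputs. Every LTL formula encoding it has at least this size.*

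*Proof.* We give two formulas. In each case, let κ be the number of new outputs of an encoding.

*The first formula* is $\bigwedge_{b=1}^m\mathsf{EX}\,o_b$. For $\sigma:[m]\to D$, let $T_\sigma$ be the tree in which each $o_b$ holds only at the child $\sigma(b)$ of the root. It is a model, so we can fix an accepted extension of it.

Suppose the extensions for σ and τ agree at the root, and $\sigma(b)\ne\tau(b)$. Splicing at $\sigma(b)$ gives an accepted tree in which $o_b$ holds nowhere, a contradiction. So the $2^{m|I|}$ maps σ give different values of the new outputs at the root. Hence $\kappa\ge m|I|$.

*The second formula* has outputs $\mathit{ask},\mathit{ans},o_1,\dots,o_n$. It is

$$\mathsf{AG}\Big(\neg\mathit{ask}\vee\mathsf E\bigwedge_{b=1}^n\big[(o_b\wedge\mathsf F(\mathit{ans}\wedge o_b))\vee(\neg o_b\wedge\mathsf F(\mathit{ans}\wedge\neg o_b))\big]\Big).$$

Call the vector $(o_1,\dots,o_n)$ the *value* of a node. On trees with at most one $\mathit{ans}$-node per path, the formula says that every $\mathit{ask}$-node has an $\mathit{ans}$-node with the same value in its subtree.

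Let $K=2^n$, and fix two directions called $0$ and $1$. For a permutation σ of $\{0,1\}^n$, define $T_\sigma$ as follows.

- The nodes $\epsilon,0,\dots,0^{K-1}$ are $\mathit{ask}$-nodes and carry the $K$ values in a fixed order.
- For each $y\in\{0,1\}^n$, the node $0^Ky$ is an $\mathit{ans}$-node with value $\sigma(y)$.
- All other labels are empty.

Each $T_\sigma$ is a model. Fix an accepted extension of it.

The $\mathit{ans}$-nodes have $2K-1$ proper prefixes in total, and the original labels of these prefixes do not depend on σ. Suppose the extensions for σ and τ agree on all of them, and $\sigma(y)\ne\tau(y)$. Splicing at $0^Ky$ removes the only answer with value $\sigma(y)$. The result is accepted but violates the formula, a contradiction. Therefore

$$2^{\kappa(2K-1)}\ge K!\ge(K/4)^K,$$

which gives $\kappa\ge(n-2)/2$.

Let μ be the larger of $m|I|$ and $(n-2)/2$, and take the corresponding formula. Since $\mu\ge1$, we have $n+m|I|\le3\mu+2\le5\mu$. Finally, new outputs that do not occur in an LTL encoding can be dropped, so its size is at least μ too. ∎

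### System Size

Like the reduction of [1], ours does not preserve the minimal number of states. Each copy of Θ already needs $3\ell+|I|$ states for its clock. However, no finite-state solution is lost.

**Proposition 1.** *Let Φ and Ψ be as in Theorem 1. If a Moore system $M$ with $n$ states satisfies Φ, then some Moore system with $n\cdot2^{2^{O(|\Psi|)}}$ states satisfies Ψ and has a computation tree that extends the tree of $M$.*

*Proof.* Consider the parity game on the product of $M$ with a deterministic parity automaton for Ψ. In each round the system picks values for the new outputs, and then the environment picks a direction. The extension given by Theorem 1 is a winning strategy for the system. So the system has a positional winning strategy, and this defines the required Moore system. ∎

### Bounded Reduction

Lemma 7 does not use the value of $\ell$. The reduction is therefore sound for every width $\ell\ge1$, and one may try small widths first. This parallels the use of small $k$ in [1]. There the formula grows linearly with the number of overlapping witnesses, and here it grows with the logarithm of that number.

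## 4 Checking Unrealisability

The dual of an LTL specification Ψ asks for a strategy of the environment that enforces $\neg\Psi$. The strategy sees the outputs up to and including the current ones, and then chooses the inputs. For the formula of [1], the analysis given there yields a doubly exponential UCW for the negation, and a triply exponential procedure. With a formula of linear size, one exponential disappears from each bound.

**Corollary 1.** *Let Φ be as in Theorem 2, let Ψ be the LTL formula constructed there, and let $n=|\Phi|+|I|$. Then Φ is unrealisable iff the environment can enforce $\neg\Psi$. The formula $\neg\Psi$ has a UCW with $2^{O(n)}$ states. The dual problem can be solved, and a finite-state environment strategy constructed if one exists, in time $2^{2^{O(n)}}$.*

*Proof.* The equivalence follows from Theorem 2 and determinacy. Since $|\neg\Psi|=O(n)$, the bounds are those recalled in Section 2.3. ∎

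The same argument applies to the formula of Theorem 1, with $n=|\Phi|+m|I|$. In that case the environment strategy chooses the original inputs directly.

## 5 Conclusion

A CTL\* specification in positive normal form, with $m$ existential quantifiers and inputs $I\ne\emptyset$, can be encoded in LTL with size $O(|\Phi|+m|I|)$, keeping its inputs and all its models. This bound is worst-case optimal up to a constant factor. For realisability alone, size $O(|\Phi|+|I|)$ suffices, so realisable and unrealisable specifications can both be handled by an LTL synthesiser in doubly exponential time.

These results are asymptotic. We have not implemented the reduction, and its constants are large enough that the encoding of [1] may be preferable when few witness identifiers suffice. We also leave open how much the minimal system size must grow under encodings of polynomial size.
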